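# Robust Outlier Arm Identification: A Short Proof via Covering Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Robust Outlier Arm Identification (ROAI), in which a learner must find the arms whose means lie more than $k$ median absolute deviations (MADs) above the median. Zhu, Katariya and Nowak (2020) gave an elimination algorithm and an LUCB-style algorithm for this problem. They bounded the two sample complexities by separate arguments that use twenty lemmas. We prove their theorem for both algorithms by one short argument. In each round, either algorithm pulls an arm whose confidence interval contains that of the median, an arm whose deviation interval contains that of the MAD, and an arm whose interval meets that of the threshold. The widths of these three intervals control every gap in the bound. The only outside fact we use is the subgaussian tail inequality. The argument also recovers the refined bounds and the subsampling corollary of the original paper.

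## 1 Introduction

In a pure exploration bandit problem, a learner samples unknown distributions (arms) until it can answer a question about their means with prescribed confidence. Outlier identification asks which means are unusually large compared with the others. The cut-off depends on all the means, so the learner must estimate it while classifying arms against it.

Zhu, Katariya and Nowak (2020), henceforth ZKN, build the cut-off from the median and the MAD. Their main result, Theorem 2 of their paper, bounds the sample complexity of two algorithms, `ROAIElim` and `ROAILUCB`. The difficulty is that the MAD is a median of quantities that themselves depend on a median. Its confidence interval involves every arm, including arms that are rarely sampled.

We show that in each round it is enough to look at three arms, all of which the algorithms already pull.

### 1.1 Contributions and Paper Organization

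Sections 2 and 3 recall the problem and the algorithms. Section 4 states three lemmas, followed by the correctness and sample complexity theorems, and compares the argument with the original. Section 5 gives the refined bounds and the subsampling corollary, and Section 6 concludes.

Appendices A and B contain the entire proof of the main theorem. Appendix C proves the refinements. Appendix D, on which nothing else depends, shows that a convention in ZKN's analysis of `ROAIElim` cannot be removed. We do not revisit ZKN's lower bound, which is a separate result.

### 1.2 Related Work

Zhuang et al. (2017) introduced outlier arm identification with a threshold based on the mean and standard deviation. Further work on outlier arms includes Zhang et al. (2020) and Ban and He (2020). The robust formulation, both algorithms and the bounds proved here are due to ZKN, whose proof is the only earlier one we know. Their algorithms descend from successive elimination (Even-Dar et al., 2006) and LUCB (Kalyanakrishnan et al., 2012). We use the standard LUCB device of charging each round to an under-sampled arm.

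The closest technique comes from game tree search. Huang et al. (2017) assume monotone payoffs whose confidence intervals are each contained in the interval of some observable, and they sample such observables. The representative leaves of Kaufmann and Koolen (2017) have the same containment property. We borrow this idea of a covering interval. Selecting the wider of two critical intervals is also an existing idea, used in UGapE (Gabillon et al., 2012).

These results do not apply directly to ROAI. The MAD is not monotone in the means, and ZKN's sampling rules are not defined through covers. Our contribution is to observe that both rules nevertheless pull covering arms, and that this fact suffices.

## 2 Problem Setting and Notations

There are $n\ge2$ arms. Arm $i$ gives independent $\sigma$-subgaussian rewards with mean $y_i$. Put $m=\lceil n/2\rceil$, and let the median of $n$ numbers be the $m$-th largest. Ties are allowed. For a given $k\ge1$, define

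$$
y_{(m)}=\operatorname{median}\{y_i\},\quad \mathrm{AD}_i=|y_i-y_{(m)}|,\quad \mathrm{AD}_{(m)}=\operatorname{median}\{\mathrm{AD}_i\},\quad \theta=y_{(m)}+k\,\mathrm{AD}_{(m)}.
$$

Assume that no mean equals $\theta$. For $\delta\in(0,1)$, an algorithm is *$\delta$-PAC* if, with probability at least $1-\delta$, it stops and returns $S_o=\{i:y_i>\theta\}$.

The gaps are

$$
\Delta_i^\theta=|y_i-\theta|,\qquad \Delta_i^{\rm med}=|y_i-y_{(m)}|,\qquad \Delta_i^{\rm MAD}=|\mathrm{AD}_i-\mathrm{AD}_{(m)}|,
$$

$$
\Delta_*^\theta=\min_i\Delta_i^\theta,\qquad \Delta_i^*=\max\bigl\{\Delta_*^\theta,\ \min\{\Delta_i^\theta,\Delta_i^{\rm med},\Delta_i^{\rm MAD}\}\bigr\}.
$$

We write $|I|$ for the length of an interval $I$, and $\log_+x=\max\{0,\log x\}$.

## 3 Algorithms

### 3.1 Construction of Confidence Intervals

After round $t$, arm $i$ has been pulled $N_{i,t}$ times and has empirical mean $\hat y_{i,t}$. Its *Hoeffding interval* is $[\hat y_{i,t}-\beta_{N_{i,t}},\ \hat y_{i,t}+\beta_{N_{i,t}}]$, where

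$$
\beta_s=\sigma\sqrt{2\log(4ns^2/\delta)/s}.
$$

The radius printed in ZKN is the case $\sigma=1/2$, which suits rewards in $[0,1]$. For 1-subgaussian rewards, take $\sigma=1$.

Each algorithm keeps an interval $I_i=[L_i,U_i]$ for each arm. We omit the round index when it is clear. In `ROAILUCB`, $I_i$ is the current Hoeffding interval. In `ROAIElim`, it is the intersection of all the Hoeffding intervals of arm $i$ so far. This is the version for which ZKN prove their theorem (their Appendix C.1). Without the intersection the theorem is false, as our Appendix D shows.

The *median* of a family of intervals is the interval from the median of their lower endpoints to the median of their upper endpoints. Define

$$
\begin{aligned}
I_{\rm med}&=[L_{\rm med},U_{\rm med}]=\operatorname{median}\{I_i\},\\
I_{\mathrm{AD}_i}&=\bigl[\max\{L_i-U_{\rm med},\,L_{\rm med}-U_i\},\ \max\{U_i-L_{\rm med},\,U_{\rm med}-L_i\}\bigr],\\
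I_{\rm MAD}&=[L_{\rm MAD},U_{\rm MAD}]=\operatorname{median}\{I_{\mathrm{AD}_i}\},\\
I_\theta&=[L_\theta,U_\theta]=[L_{\rm med}+kL_{\rm MAD},\ U_{\rm med}+kU_{\rm MAD}].
\end{aligned}\tag{1}
$$

ZKN also consider replacing a negative lower endpoint of $I_{\mathrm{AD}_i}$ by zero. Our proofs cover both choices.

### 3.2 Algorithms

After round $t$, form the overlap sets

$$
O_t^{\rm med}=\{i:I_i\cap I_{\rm med}\ne\emptyset\},\quad O_t^{\rm MAD}=\{i:I_{\mathrm{AD}_i}\cap I_{\rm MAD}\ne\emptyset\},\quad O_t^\theta=\{i:I_i\cap I_\theta\ne\emptyset\},
$$

and let $O_t$ be their union. Let $\hat S_o$ consist of the arms $i$ for which the midpoint of $I_i$ exceeds the midpoint of $I_\theta$. Both algorithms pull every arm in round 1 and return $\hat S_o$ when they stop.

For `ROAILUCB`, the midpoint of $I_i$ is the empirical mean, as in ZKN. For `ROAIElim` we use the midpoint because the empirical mean can leave the intersected interval. This choice does not affect its sampling or stopping.

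**`ROAIElim`.** For $q\in\{\mathrm{med},\mathrm{MAD},\theta\}$, set $A_1^q=[n]$ and $A_{t+1}^q=A_t^q\cap O_t^q$. Stop after round $t$ if $A_{t+1}^\theta=\emptyset$. Otherwise, in round $t+1$ pull each arm of $A_{t+1}^{\rm med}\cup A_{t+1}^{\rm MAD}\cup A_{t+1}^\theta$ once.

**`ROAILUCB`.** Given a family of $n$ intervals, let $J_\kappa$ index $\kappa$ of them with the largest midpoints. Let $l_\kappa$ have the smallest lower endpoint in $J_\kappa$, and let $u_\kappa$ have the largest upper endpoint outside $J_\kappa$. After round $t$, select:

1. $l_{m-1},l_m,u_{m-1},u_m$ for the family $\{I_i\}$;
2. $l_{m-1},l_m,u_{m-1},u_m$ for the family $\{I_{\mathrm{AD}_i}\}$;
3. those of the two arms $\arg\min_{i\in\hat S_o}L_i$ and $\arg\max_{i\notin\hat S_o}U_i$ that belong to $O_t^\theta$.

Ties are broken arbitrarily, and choices from empty sets are skipped. Stop if step 3 selects nothing. Otherwise, pull the selected arms, at most ten, in round $t+1$.

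## 4 Analysis

### 4.1 Correctness and Sample Complexity

Let $W$ be the event that, for every $i$ and $s$, the average of the first $s$ rewards of arm $i$ is within $\beta_s$ of $y_i$. The first lemma collects elementary properties of (1), which ZKN also use.

**Lemma 1.** *We have $\mathbb P(W)\ge1-\delta$. On $W$, in every round, each $I_i$ and each interval in (1) contains the quantity it estimates, and $|I_{\mathrm{AD}_i}|\le|I_i|+|I_{\rm med}|$.*

The second lemma identifies what the two sampling rules have in common.

**Lemma 2 (Three arms).** *On $W$, either algorithm stops after round $t$ if and only if $O_t^\theta=\emptyset$. If it continues, round $t+1$ pulls arms $a,b,c$, not necessarily distinct, whose intervals after round $t$ satisfy*

$$
I_a\supseteq I_{\rm med},\qquad I_{\mathrm{AD}_b}\supseteq I_{\rm MAD},\qquad I_c\cap I_\theta\ne\emptyset.\tag{2}
$$

*For `ROAIElim`, the arms pulled in round $t+1$ are exactly those in $O_t$, and each has $N_{i,t}=t$.*

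The third lemma converts widths into gaps.

**Lemma 3.** *On $W$, let $a,b,c$ satisfy (2) after round $t$, and let $i\in O_t$. If $I_a,I_b,I_c,I_i$ all have length at most $w$, then $\Delta_i^*\le4kw$.*

**Theorem 1 (Correctness).** *Both algorithms are $\delta$-PAC.*

To count pulls, let $T(x)$ be the number of integers $s\ge1$ with $\beta_s\ge x$. A short calculation in Appendix B gives

$$
T(x)\le\frac{16\sigma^2}{x^2}\log_+\frac{4\sigma n}{\delta x}.\tag{3}
$$

**Theorem 2 (Sample Complexity).** *With probability at least $1-\delta$, the number of pulls made by either algorithm is at most*

$$
n+10\sum_{i=1}^nT\!\left(\frac{\Delta_i^*}{8k}\right)\ \le\ n+10240\,\sigma^2k^2\sum_{i=1}^n\frac{\log_+\bigl(32\sigma nk/(\delta\Delta_i^*)\bigr)}{(\Delta_i^*)^2}.
$$

ZKN write this bound as

$$
Ck^2\sum_{i=1}^n\frac{\log\bigl(nk/(\delta\Delta_i^*)\bigr)}{(\Delta_i^*)^2}.\tag{4}
$$

Expression (4) tacitly excludes very large gaps, for which it becomes negative although round 1 always costs $n$ pulls. Theorem 2 holds for all gaps. It gives (4) literally when $\sigma\le1$ and every $\Delta_i^*\le k$. In that case $z_i=nk/(\delta\Delta_i^*)\ge2$, so $\log_+(32\sigma z_i)\le6\log z_i$. Each term $k^2\log z_i/(\Delta_i^*)^2$ is also at least $\log2$, so the sum absorbs the additive $n$.

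### 4.2 Comparison to Previous Work

For `ROAIElim`, ZKN use eight lemmas. They track the arms eliminated above and below the median, recompute its rank among the survivors, and repeat this for the MAD. Here eliminated arms need no attention, because a covering arm is always active.

For `ROAILUCB`, ZKN use twelve more lemmas. They introduce six separating constants, two accuracy levels and three families of "needy" events. They then examine the possible positions of the critical intervals relative to those constants. The MAD is treated conditionally on the median interval being short.

None of these objects appears in our proof. One comparison of two lengths shows that a selected interval covers the median interval. Charging the round to the widest of $I_a,I_b,I_c$ then handles the median, the MAD and the threshold together.

## 5 Refined Bounds and Subsampling

Theorems 4 and 5 in ZKN's appendix place the factor $k$ more precisely. Their Corollary 1 treats `ROAILUCB` when the threshold is built from a subset of the arms. The same argument proves all three results. Define

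$$
\begin{aligned}
\Delta_i^{E}&=\max\Bigl\{\tfrac{\Delta_*^\theta}{k+1},\ \min\bigl\{\tfrac{\Delta_i^\theta}{k+1},\Delta_i^{\rm med},\Delta_i^{\rm MAD}\bigr\}\Bigr\},\\
\Delta_i^{L}&=\max\Bigl\{\tfrac{\Delta_*^\theta}{k+1},\ \min\bigl\{\Delta_i^\theta,\Delta_i^{\rm med},\Delta_i^{\rm MAD}\bigr\}\Bigr\}.
\end{aligned}
$$

For the subsampled algorithm, fix a nonempty $\Omega\subseteq[n]$ and put $m=\lceil|\Omega|/2\rceil$. All medians, and steps 1 and 2 of `ROAILUCB`, range over $\Omega$. Step 3 still ranges over $[n]$. The gaps refer to the resulting threshold, which we again assume differs from every mean. For $i\notin\Omega$, set $\Delta_i^L=\Delta_i^\theta$.

**Corollary 1.** *With probability at least $1-\delta$, `ROAIElim` makes at most $n+\sum_iT(\Delta_i^E/8)$ pulls, and `ROAILUCB` with subset $\Omega$ makes at most $n+10\sum_iT(\Delta_i^L/6)$ pulls.*

By (3), the first bound and the case $\Omega=[n]$ of the second are ZKN's Theorems 4 and 5. Their Corollary 1 follows because $\Delta_i^L\ge\Delta_i^*/(k+1)$ for $i\in\Omega$.

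## 6 Conclusion

The sample complexity of both ROAI algorithms follows from the three relations in (2). The proof also shows that the bound survives if `ROAILUCB` pulls only the widest of $a,b,c$ in each round, and the factor 10 then disappears. The form of $\beta_s$ matters only for the probability of $W$ and for (3), so any other valid anytime radius can be substituted.

## References

- Ban, Y. and He, J. Generic outlier detection in multi-armed bandit. arXiv:2007.07293, 2020.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.
- Gabillon, V., Ghavamzadeh, M., and Lazaric, A. Best arm identification: A unified approach to fixed budget and fixed confidence. *NIPS*, 2012.
- Huang, R., Ajallooeian, M. M., Szepesvári, C., and Müller, M. Structured best arm identification with fixed confidence. *ALT*, PMLR 76:593–616, 2017. arXiv:1706.05198.
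- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. *ICML*, pp. 655–662, 2012.
- Kaufmann, E. and Koolen, W. M. Monte-Carlo tree search by best arm identification. *NIPS*, 2017. arXiv:1706.02986.
- Zhang, X., Zhuang, H., Zhang, S., and Zhou, Y. Adaptive double-exploration tradeoff for outlier detection. arXiv:2005.06092, 2020.
- Zhu, Y., Katariya, S., and Nowak, R. Robust outlier arm identification. *ICML*, PMLR 119:11566–11575, 2020. arXiv:2009.09988.
- Zhuang, H., Wang, C., and Wang, Y. Identifying outlier arms in multi-armed bandit. *NIPS*, 2017.

## A Correctness Analysis: Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** By the subgaussian tail inequality, the condition defining $W$ fails for a given pair $(i,s)$ with probability at most $2e^{-s\beta_s^2/(2\sigma^2)}=\delta/(2ns^2)$. These probabilities sum to $\pi^2\delta/12<\delta$.

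On $W$ we have $y_i\in I_i$. The median and the maximum are nondecreasing in each argument, and $\mathrm{AD}_i=\max\{y_i-y_{(m)},\,y_{(m)}-y_i\}$. Hence each line of (1), in turn, contains its target.

Finally, each term in the upper endpoint of $I_{\mathrm{AD}_i}$ exceeds the corresponding term in the lower endpoint by $|I_i|+|I_{\rm med}|$. Truncation at zero keeps the interval valid and can only shorten it. ∎

**Proof of Lemma 2.** We first prove a covering property:

> In any family of $n$ intervals $[L_j,U_j]$, the longer of the two intervals indexed by $l=l_m$ and $u=u_{m-1}$ contains the median interval.

At least $m$ lower endpoints are $\ge L_l$, and at most $m-1$ upper endpoints are $>U_u$. So the median interval lies in $[L_l,U_u]$. The midpoint of interval $l$ is at least the $m$-th largest midpoint, which is at least the midpoint of interval $u$. If interval $l$ is at least as long as interval $u$, it follows that $U_l\ge U_u$. Otherwise, $L_u\le L_l$. In either case the longer interval contains $[L_l,U_u]$.

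Applying this property to $\{I_i\}$ and to $\{I_{\mathrm{AD}_i}\}$ gives arms $a$ and $b$ as in (2).

*`ROAILUCB`.* Steps 1 and 2 select $a$ and $b$. It remains to show that step 3 selects an arm $c$ whenever some $i\in O_t^\theta$ exists. Suppose $i\in\hat S_o$, and let $c$ be the chosen minimizer of $L_j$ over $\hat S_o$. Then $L_c\le L_i\le U_\theta$. Also $U_c\ge L_\theta$, because the midpoint of $I_c$ exceeds that of $I_\theta$. Hence $c\in O_t^\theta$. The case $i\notin\hat S_o$ is symmetric.

*`ROAIElim`.* The intervals $I_i$ shrink with $t$, and every operation in (1) preserves inclusion. The overlap sets therefore shrink too, which gives $A_{t+1}^q=O_t^q$ for each $q$. Thus the algorithm stops exactly when $O_t^\theta=\emptyset$. Otherwise it pulls the arms of $O_t$, each of which was pulled in every earlier round. These include $a$, $b$ and any $c\in O_t^\theta$. ∎

**Proof of Theorem 1.** On $W$, the algorithm stops by the count in Appendix B. By Lemma 2, each $I_i$ then lies entirely above or entirely below $I_\theta$. Since $y_i\in I_i$ and $\theta\in I_\theta$, we get $\hat S_o=S_o$. ∎

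## B Sample Complexity Analysis: Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** By (2) and Lemma 1,

$$
|I_{\rm med}|\le w,\qquad |I_{\rm MAD}|\le|I_{\mathrm{AD}_b}|\le2w,\qquad |I_\theta|\le(2k+1)w,\tag{5}
$$

and also $|I_{\mathrm{AD}_i}|\le2w$. When two intervals meet, the distance between their targets is at most the sum of their lengths. For arm $c$ this gives

$$
\Delta_*^\theta\le\Delta_c^\theta\le(2k+2)w.\tag{6}
$$

For $i\in O_t$ it gives at least one of

$$
\Delta_i^{\rm med}\le2w,\qquad \Delta_i^{\rm MAD}\le4w,\qquad \Delta_i^\theta\le(2k+2)w.\tag{7}
$$

Since $k\ge1$, every bound in (6) and (7) is at most $4kw$. ∎

**Proof of Theorem 2.** Work on $W$. Consider a round $t+1\ge2$ that is played, and take $a,b,c$ from Lemma 2. By (2), all three belong to $O_t$.

*`ROAIElim`.* Every arm of $O_t$ has an interval of length at most $2\beta_t$. By Lemma 3, each arm $i$ pulled in round $t+1$ therefore satisfies $\beta_t\ge\Delta_i^*/(8k)$. So arm $i$ is pulled at most $T(\Delta_i^*/(8k))$ times after round 1.

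*`ROAILUCB`.* Let $i\in\{a,b,c\}$ maximize $|I_i|$, and put $s=N_{i,t}$. Lemma 3 with $w=2\beta_s$ gives $\beta_s\ge\Delta_i^*/(8k)$. Charge the round to the pair $(i,s)$. No pair is charged twice, because this round pulls $i$. So at most $\sum_iT(\Delta_i^*/(8k))$ rounds follow round 1, and each makes at most ten pulls.

It remains to verify (3). Put $h=2\sigma^2/x^2$. The condition $\beta_s\ge x$ reads $s\le h\log(4n/\delta)+2h\log s$. Substituting $\log s\le s/(4h)+\log(4h)$ and rearranging gives

$$
s\le2h\log\frac{64nh^2}{\delta}=\frac{4\sigma^2}{x^2}\log\frac{256\,n\sigma^4}{\delta x^4}\le\frac{16\sigma^2}{x^2}\log\frac{4\sigma n}{\delta x}.\qquad∎
$$

## C Refined Bounds and Subsampling: Proof of Corollary 1

Work on $W$. For `ROAIElim`, (6) and (7) with $w=2\beta_t$ give $\Delta_i^E\le8\beta_t$ for every arm pulled in round $t+1$. Count as before.

For `ROAILUCB`, the proofs of Lemmas 1 and 2 apply unchanged with medians over $\Omega$, and they give $a,b\in\Omega$. Put $w=\max\{|I_a|,|I_b|\}$. Then (5) holds, so $\Delta_c^\theta\le|I_c|+(2k+1)w$.

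- If $|I_c|\ge(k+1)w$, then $\Delta_c^L\le\Delta_c^\theta\le3|I_c|$.
- Otherwise $\Delta_*^\theta\le3(k+1)w$. By (2), $\Delta_a^{\rm med}\le|I_a|\le w$ and $\Delta_b^{\rm MAD}\le|I_{\mathrm{AD}_b}|\le2w$. So the arm $i\in\{a,b\}$ with $|I_i|=w$ satisfies $\Delta_i^L\le3|I_i|$.

In both cases the round pulls an arm $i$ with $\beta_{N_{i,t}}\ge\Delta_i^L/6$. Charge the round to $(i,N_{i,t})$ as before. ∎

## D Necessity of Intersecting Confidence Intervals

This appendix justifies the convention of Section 3.1. It is not used in the proofs above.

**Proposition 1.** *Fix $\delta<1/2$ and $k=3$. There are instances with $n\to\infty$ on which `ROAIElim`, run with unintersected Hoeffding intervals, never stops with probability at least $1-\delta-o(1)$. For large $n$ this exceeds $\delta$.*

**Proof.** Let $n=4r+1$, so $m=2r+1$. Measure rewards in units of $\beta_1$. Then $\beta_1=1$, and $0.7<\beta_2<0.71$ for large $n$. Take:

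- $2r$ *high* arms with constant reward $12.1$;
- $r$ arms of mean $0$ and $r$ arms of mean $-0.5$, with independent Gaussian noise of standard deviation $\sigma$ in the original units;
- one *low* arm with constant reward $-4$.

Then $y_{(m)}=0$, $\mathrm{AD}_{(m)}=4$ and $\theta=12$.

The first two noise values of a Gaussian arm have joint density $(\lambda/\pi)e^{-\lambda\|x\|^2}$, where $\lambda=\log(4n/\delta)$. Any fixed open set meeting the open unit disc thus has probability at least $n^{-\gamma}$ for some $\gamma<1$ and all large $n$. Apply this to small neighbourhoods of $(0.95,0.1)$ and $(-0.65,0.55)$. With probability $1-o(1)$ there exist:

- an arm $p$ of mean $0$ whose first reward exceeds $0.9$ and whose second reward is positive;
- an arm $j$ of mean $-0.5$ whose first reward is below $-1.1$ and whose first two rewards have average in $(-0.6,-0.5)$.

Assume this event and $W$, so that all intervals are valid. Whenever $U_{\rm med}>0.1$, the interval $I_\theta$ contains $12.1$, and the high arms are not removed from $A^\theta$. It therefore suffices to show that $U_{\rm med}>0.1$ in every round.

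*Round 1.* Arm $p$ and the high arms force $L_{\rm med}>-0.1$ and $U_{\rm med}>1.9$. Since $U_j<-0.1$, arm $j$ leaves $A^{\rm med}$. Since $L_j<-2.1$, the interval $I_{\mathrm{AD}_j}$ contains $[0.5,4]$, so $j$ stays in $A^{\rm MAD}$. Arm $p$ stays in $A^{\rm med}$ and the low arm stays in $A^{\rm MAD}$, because their respective gaps are zero.

*Round 2.* Arm $p$ and the high arms force $L_{\rm med}>-0.26$. Every non-high arm has $U_i<1.42$: either it was pulled twice, or it left $A^{\rm med}$ with $U_i<0$ and was not pulled again. Hence $U_{\rm med}<1.42$.

We also have $L_j>-1.31$ and $0.1<U_j<0.21$, so $I_{\mathrm{AD}_j}$ lies below $2.73$. The deviation intervals of the low arm and the high arms lie above $3.03$. Thus $L_{\rm MAD}>3.03$ and $L_\theta>8$, and arm $j$ now belongs to no active set.

Arm $j$ is never pulled again, so $U_j>0.1$ from round 2 onward. Together with the $m-1$ high arms, it forces $U_{\rm med}>0.1$ in all these rounds. ∎
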